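# VARIABLE KERNEL ESTIMATES: HOW BAD CAN ONE DENSITY BE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Devroye and Lugosi showed that a location-dependent bandwidth cannot be tuned. In the worst case over bounded monotone convex densities, any data-based choice loses a factor of order at least $n^{1/10}$ in expected L1 error against the best choice. For a density that does not change with $n$, they obtained a slightly smaller factor, along a subsequence, with a nonconvex example. We determine which factors one density can force. Consider bounded densities of compact support on the real line, a symmetric nonnegative square-integrable kernel of compact support, and a nondecreasing sequence $\lambda_n>0$. Every bandwidth rule loses the factor $\lambda_n$ for all large $n$ at some fixed monotone convex density if and only if $\sum\lambda_n^{10}/n^2<\infty$. For monotone densities the exponent is 6, and under a sign condition on the $r$-th derivative it is $4r+2$. The same series decides whether one density can force the expected L1 error $\lambda_n/\sqrt n$ on an arbitrary density estimate.

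**KEYWORDS AND PHRASES.** Density estimation, variable kernel estimate, individual lower bounds, shape constraints, superefficiency.

**MATHEMATICS SUBJECT CLASSIFICATIONS:** Primary 62G07; secondary 62G20.

## 1. Introduction.

Let $X_1,X_2,\ldots$ be independent observations with an unknown density $f$ on $\mathbb R$. By a density estimate we mean any measurable real function $f_n(x)=f_n(x;X_1,\ldots,X_n)$. Given a kernel $K$ of integral one, put $K_h(x)=K(x/h)/h$ and
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$
In the variable kernel estimate, $h$ is a measurable function of $x$. With knowledge of $f$, the best expected error is
$$\mathrm{opt}_n(f)=\inf_{h:\mathbb R\to(0,\infty)}\mathbf E\int|f_{n,h(x)}(x)-f(x)|\,dx.$$
The statistician must instead use a *rule*, that is, a sequence $H$ of positive measurable functions $H_n(x)=H_n(x;X_1,\ldots,X_n)$. The factor lost is
$$Q_n(H,f)=\frac{\mathbf E\int|f_{n,H_n(x)}(x)-f(x)|\,dx}{\mathrm{opt}_n(f)}.$$

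For constant bandwidths and the usual kernels, the corresponding factor can be kept asymptotically at most 3 for every density (Devroye and Lugosi, 1996, 1997). Variable bandwidths behave differently. Let $\mathcal F_B$ consist of the densities that live on a bounded interval, are nondecreasing and convex there, and are at most $B$ divided by its length. For symmetric nonnegative square-integrable kernels of compact support, Devroye and Lugosi (2000) proved that every rule has $\sup_{f\in\mathcal F_{7/3}}Q_n(H,f)\ge cn^{1/10}$.

In that bound the density may change with $n$. Their Theorem 2 deals with a fixed density: for any rule and any $a_n\downarrow0$, some bounded monotone density made of infinitely many convex pieces has $Q_n(H,f)\ge a_nn^{1/10}$ infinitely often. Three questions remain. Can the density be convex? Can it be bad at all large sample sizes? Is $a_n$ needed?

The answer to all three is yes, and one series describes everything that is possible. For the same kernels, any $B\ge2$, and any positive nondecreasing sequence $\lambda_n$, we show that
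$$\text{every rule has an } f\in\mathcal F_B \text{ with } Q_n(H,f)\ge\lambda_n \text{ for all large } n\quad\Longleftrightarrow\quad\sum_n\frac{\lambda_n^{10}}{n^2}<\infty .$$
Thus one convex density can force $(n/\log^{1+\epsilon}n)^{1/10}$ for any $\epsilon>0$, but not $(n/\log n)^{1/10}$. Among bounded monotone densities of compact support, the exponent 10 becomes 6, so the loss can be of much larger order than $n^{1/10}$.

Lower bounds at a fixed density go back to Devroye (1983). Birgé (1986) and Devroye (1995) showed that among bounded densities on $[0,1]$, any sequence decreasing to zero is a lower bound on the expected error for all large $n$. For smoothness classes, the usual individual bounds hold only infinitely often; see Antos, Györfi and Kohler (2000) for regression. Under monotonicity and convexity, the uniform rates are $n^{-1/3}$ and $n^{-2/5}$ (Birgé, 1987; Devroye and Lugosi, 2000; Baraud, Halconruy and Maillard, 2022).

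In the other direction, Brown, Low and Zhao (1997) showed that a minimax rate can be beaten at every point of a Sobolev class. See also Barron and Hengartner (1998) on superefficiency, and Mynbaev and Martins-Filho (2016) on the L1 bias at a fixed smooth density. We know of no earlier necessary and sufficient condition for individual lower bounds under shape constraints. Theorem 2 below gives one, for arbitrary density estimates.

## 2. The main result.

Fix an integer $r\ge1$ and write $q=2r+1$. Call a sequence of numbers $\lambda_n\ge0$ *$r$-summable* if
$$\sum_{n\ge1}\frac{(\lambda_n^*)^{4r+2}}{n^2}<\infty,\qquad\text{where }\lambda_n^*=\max_{m\le n}\lambda_m .$$
The property is preserved under sums, constant multiples, passage to a smaller sequence, and changes in finitely many terms.

We prove lower bounds in a small class and upper bounds in a large one. The small class $\mathcal C_r$ consists of the densities on $[0,1]$ that are $r$ times continuously differentiable there and satisfy
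$$1/2\le f\le2,\qquad f'>0,\ \ldots,\ f^{(r)}>0 .$$
An *$r$-piece* is a bounded function that vanishes off a bounded open interval, and whose $r$-th distributional derivative on that interval is a nonnegative measure. The large class $\mathcal W_r$ consists of all densities that are finite linear combinations of $r$-pieces. Thus $\mathcal W_1$ contains all compactly supported densities of bounded variation, and $\mathcal C_2\subset\mathcal F_B\subset\mathcal W_2$ for $B\ge2$.

**THEOREM 1.** *Let $K$ be a symmetric nonnegative square-integrable kernel that vanishes off $[-1,1]$.*

A. *If $(\lambda_n)$ is $r$-summable, then for every rule $H$ there is an $f\in\mathcal C_r$ such that $Q_n(H,f)\ge\lambda_n$ for all large $n$.*

B. *There is a rule $H$, depending only on $K$ and $r$, such that $(Q_n(H,f))$ is $r$-summable for every $f\in\mathcal W_r$.*

*Hence, in any class between $\mathcal C_r$ and $\mathcal W_r$, the conclusion of part A holds if and only if $(\lambda_n)$ is $r$-summable.*

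The counterpart for arbitrary estimates is as follows.

**THEOREM 2.**

A. *If $(\lambda_n)$ is $r$-summable, then for every sequence of density estimates $f_n$ there is an $f\in\mathcal C_r$ such that $\mathbf E\int|f_n-f|\ge\lambda_n/\sqrt n$ for all large $n$. Moreover, with probability one, $\int|f_n-f|\ge\lambda_n/\sqrt n$ for all large $n$.*

B. *There are density estimates $f_n$, depending only on $r$, such that $(\sqrt n\,\mathbf E\int|f_n-f|)$ is $r$-summable for every $f\in\mathcal W_r$.*

No regularity is asked of $\lambda_n$, so subsequences are covered. Given $a_n\downarrow0$, choose $n_j$ with $\sum_ja_{n_j}^{10}<\infty$. Put $\lambda_n=a_nn^{1/10}$ at these indices and $\lambda_n=0$ elsewhere. Then $\sum(\lambda^*_n)^{10}/n^2\le2\sum_ja_{n_j}^{10}$. We recover Theorem 2 of Devroye and Lugosi (2000), now with a twice continuously differentiable convex density.

On the other hand, an $r$-summable sequence satisfies
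$$\frac{(\lambda_n^*)^{2q}}n\le\sum_{m\ge n}\frac{(\lambda_m^*)^{2q}}{m^2}\to0. \tag{1}$$
So one rule has $Q_n(H,f)=o(n^{1/10})$ at every $f\in\mathcal F_B$, and $a_n$ cannot be removed in that class.

Parts A are proved in Section 3 and parts B in Section 4. A dyadic interval of *level* $j$ is an interval $I=[k2^{-j},(k+1)2^{-j})$ with $k\in\mathbb Z$. Its length is $|I|$, and its left and right halves are $I_-$ and $I_+$.

## 3. A bad density for all large sample sizes.

We hide random signs in the density, as in the method of Assouad (1983), but at all levels at once. The contributions of the levels to $f^{(r)}$ will only be square summable, so adding all of them could destroy the shape of $f$. The first lemma prevents this by a stopping device of the kind used for martingales.

Fix an infinitely differentiable $\phi$ that vanishes off $[0,1]$ and has $\int_0^{1/2}\phi=1/2=-\int_{1/2}^1\phi$. Put $\phi_I(x)=\phi((x-\inf I)/|I|)$ and $L=\max_{0\le i\le r+1}\|\phi^{(i)}\|_\infty$. For $j\ge2$, let $\mathcal D_j$ be the set of dyadic intervals of level $j$ inside $[1/4,3/4]$. Write $\|u\|_{C^r}=\max_{0\le i\le r}\|u^{(i)}\|_\infty$.

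**LEMMA 1.** *Let $b_2,b_3,\ldots$ be positive with $\sum b_j^2<\infty$, and attach a sign $\sigma_I$ to each $I\in\bigcup_j\mathcal D_j$. There are sets $\mathcal A_j\subseteq\mathcal D_j$ of at least $2^{j-2}$ intervals, each $\mathcal A_j$ determined by the signs at levels less than $j$, such that*
$$\sum_{j\ge2}u_j,\qquad u_j=b_j2^{-rj}\sum_{I\in\mathcal A_j}\sigma_I\phi_I,$$
*converges in the $C^r$ norm. All partial sums have norm at most $12L(\sum b_j^2)^{1/2}$.*

**PROOF.** By scaling, assume that $\sum b_j^2=1$. Put $g_j=u_j^{(r)}$. However the $\mathcal A_j$ are chosen, we have $|g_j|\le Lb_j$, $|g_j'|\le Lb_j2^j$, and $\int_Ig_j=0$ for $I\in\mathcal D_j$. Let $i\le j$. Subtracting a constant from $g_i$ on each $I\in\mathcal D_j$ gives $|\int g_ig_j|\le L^2b_ib_j2^{i-j}$. Hence, for any finite set $T$ of levels,
$$\int\Big(\sum_{i\in T}g_i\Big)^2\le3L^2\sum_{i\in T}b_i^2. \tag{2}$$

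For $m\ge0$, let *stage* $m$ consist of the levels $j$ with $4^{-m-1}<\sum_{i\ge j}b_i^2\le4^{-m}$. Each stage is a finite, possibly empty, run of consecutive levels. For $j$ in stage $m$, let $G_j$ be the sum of the $g_i$ over the levels $i<j$ of that stage, and define recursively
$$\mathcal A_j=\{I\in\mathcal D_j:\ \sup_I|G_j|\le5L2^{-m}\}.$$

The oscillation of $G_j$ on $I\in\mathcal D_j$ is at most $L2^{-m}\sum_{i<j}2^{i-j}\le L2^{-m}$. Thus $|G_j|>4L2^{-m}$ throughout every rejected interval. By (2), the rejected intervals have total length at most $3/16$. The accepted ones therefore have total length at least $1/4$, and so $|\mathcal A_j|\ge2^{j-2}$.

By induction on $j$, we have $|G_j+g_j|\le6L2^{-m}$ everywhere. Summing over the stages shows that $\sum g_j$ converges uniformly, with partial sums bounded by $12L$. The derivatives of lower order follow by integration from 0. □

**LEMMA 2.** *Let $f_0$ be a continuous density on $[0,1]$ with values in $(1/2,2)$. Let $\eta>0$, let $(\lambda_n)$ be $r$-summable, and let $f_n$ be any density estimates. There is a density $f=f_0+u$, where $u\in C^r$ vanishes off $[1/4,3/4]$ and $\|u\|_{C^r}\le\eta$, for which*
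$$\sum_n\mathbf P_f\Big\{\int|f_n-f|<\frac{\lambda_n}{\sqrt n}\Big\}<\infty .$$

**PROOF.** Replace $\lambda_n$ by $\omega_n(1+\lambda_n^*)$, where $\omega_n\uparrow\infty$ slowly enough to preserve $r$-summability. We may thus assume that $\lambda_n\uparrow\infty$, and it suffices to prove the claim with $c\lambda_n$ in place of $\lambda_n$, for some $c>0$.

*The amplitudes.* For $j\ge2$, let $n_j=\min\{n:\lambda_n^2>2^j\}$. Then
$$\sum_j\frac{2^{qj}}{n_j}\le\sum_j2^{qj}\sum_{n\ge n_j}\frac1{n^2}\le2\sum_n\frac{\lambda_n^{2q}}{n^2}<\infty .$$
Define
$$b_j^2=\sum_{i\ge2}2^{-|i-j|}\Big(\frac{2^{qi}}{n_i}+2^{-i}\Big).$$
These numbers satisfy
$$\sum_jb_j^2<\infty,\qquad b_j^2\ge\frac{2^{qj}}{n_j}+2^{-j},\qquad\frac12\le\frac{b_{j+1}^2}{b_j^2}\le2. \tag{3}$$

Take independent fair signs $\sigma=(\sigma_I)$, and put $f_\sigma=f_0+\epsilon\sum_ju_j$ with the $u_j$ of Lemma 1. Choose $\epsilon>0$, not depending on $\sigma$, so that $32\epsilon^2L^2\le1/64$ and every partial sum of $\epsilon\sum u_j$ has $C^r$ norm at most $\min(\eta,\ \min f_0-1/2)$. Since each $u_j$ has integral zero, $f_\sigma$ is a density.

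*The level that defeats sample size $n$.* Let $j=j(n)$ be the least level with $nb_j^2\le2^{qj}$. By (3), $n<n_j$ and $n2^{-j}\le2^{qj}$. Therefore
$$2^j\ge\lambda_n^2,\qquad2^j\ge n^{1/(q+1)}. \tag{4}$$
Take $n$ so large that $j\ge3$, and put $\delta=b_j2^{-rj}$. The definition of $j$ and (3) give
$$2^{j-q-1}\le n\delta^2\le2^j. \tag{5}$$

Condition on the signs at levels less than $j$. This fixes the set $\mathcal A_j$, its size $N\ge2^{j-2}$, and the density $g=f_0+\epsilon\sum_{i<j}u_i$, which is at least $1/2$ on $[0,1]$. By (3),
$$|f_\sigma-g|\le\epsilon L\sum_{i\ge j}b_i2^{-ri}\le4\epsilon L\delta .$$
Whatever the remaining signs are, it follows that
$$\Big(\int_0^1\frac{f_\sigma^2}g\Big)^n=\Big(1+\int_0^1\frac{(f_\sigma-g)^2}g\Big)^n\le\exp(32\epsilon^2L^2n\delta^2)\le\exp(2^j/64). \tag{6}$$

*Guessing the signs.* Let $\chi_I=1_{I_-}-1_{I_+}$ for $I\in\mathcal A_j$. Every bump of level greater than $j$ is orthogonal to $\chi_I$, so
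$$\int(f_\sigma-g)\chi_I=\epsilon\delta2^{-j}\sigma_I .$$
Let $\hat\sigma_I$ be the sign of $\int(f_n-g)\chi_I$, taken to be $1$ if the integral is zero or undefined. If $\hat\sigma_I\ne\sigma_I$, then $\int_I|f_n-f_\sigma|\ge\epsilon\delta2^{-j}$.

Let $\Omega_\sigma$ be the set of samples for which fewer than $N/4$ of these guesses are wrong. Outside $\Omega_\sigma$, (4) and (5) yield
$$\int|f_n-f_\sigma|\ge\frac{\epsilon\delta}{16}\ge\frac{c\lambda_n}{\sqrt n},\qquad c=\frac{\epsilon\,2^{-(q+1)/2}}{16}.$$

For a fixed sample, the guesses do not depend on the remaining signs. Write $\mathbf E_\sigma$ for the average over those signs. Hoeffding's inequality gives
$$\mathbf E_\sigma\mathbf P_g(\Omega_\sigma)\le e^{-N/8}\le\exp(-2^j/32).$$
By the Cauchy–Schwarz inequality and (6), $\mathbf P_{f_\sigma}(\Omega_\sigma)^2\le\exp(2^j/64)\,\mathbf P_g(\Omega_\sigma)$. Consequently
$$\mathbf E_\sigma\mathbf P_{f_\sigma}\Big\{\int|f_n-f_\sigma|<\frac{c\lambda_n}{\sqrt n}\Big\}\le\exp(-2^j/128)\le\exp\big(-n^{1/(q+1)}/128\big).$$
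Now remove the conditioning and sum over $n$. The resulting series has finite mean, so it converges for almost every $\sigma$. □

We next bound $\mathrm{opt}_n(f)$. We use the zero-bias bandwidths of Sain and Scott (2002), as in Lemma 1 of Devroye and Lugosi (2000). The one additional observation is that such bandwidths survive small perturbations, convex or not. Put $d(x)=\min(x,1-x)$.

**LEMMA 3.** *Let $K$ be a square-integrable kernel, possibly signed, that vanishes off $[-1,1]$. Let $f_0$ be as in Lemma 2, and assume that*
$$f_0*K_{d(x)}(x)>f_0(x),\qquad0<x<1. \tag{7}$$
*There is an $\eta>0$ such that $\mathrm{opt}_n(f)\le4\|K\|_2/\sqrt n$ for all $n$ and all densities $f=f_0+u$, where $u$ is continuous, vanishes off $[1/4,3/4]$, and has $|u|\le\eta$.*

**PROOF.** If $d(x)\le1/8$, adding $u$ changes neither side of (7). On $[1/8,7/8]$, the difference of the two sides is continuous and positive, and adding $u$ changes it by at most $\eta(1+\|K\|_1)$. So for small $\eta$, the density $f$ satisfies (7), and $1/2\le f\le2$ on $[0,1]$.

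The function $f*K_h(x)$ is continuous in $(x,h)$ and is at most $\|f\|_2\|K\|_2/\sqrt h$. For $0<x<1$ there is therefore a largest $h=h(x)$ with $f*K_h(x)\ge f(x)$. At this bandwidth equality holds, and $h(x)\ge d(x)$. The function $h(x)$ is upper semicontinuous, hence measurable.

The resulting estimate is unbiased at $x$, with variance at most $2\|K\|_2^2/(nd(x))$. Outside $[0,1]$, let $h(x)$ be the distance to $[0,1]$, so that the estimate vanishes. Then
$$\mathrm{opt}_n(f)\le\sqrt{\frac2n}\,\|K\|_2\int_0^1\frac{dx}{\sqrt{d(x)}}=\frac{4\|K\|_2}{\sqrt n}.\qquad\square$$

We can now prove parts A. Take $f_0(x)=e^x/(e-1)$ on $[0,1]$. For $\eta\le1/20$, the density produced by Lemma 2 lies in $\mathcal C_r$. Applying that lemma to $2\lambda_n$ gives the bound in expectation in Theorem 2A. The almost sure bound follows from the Borel–Cantelli lemma.

For the kernels of Theorem 1 and $0<h\le d(x)$,
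$$f_0*K_h(x)=f_0(x)\int\cosh(hy)K(y)\,dy>f_0(x).$$
Thus (7) holds. Choose $\eta\le1/20$ as in Lemma 3, and apply Lemma 2 to the estimates $f_{n,H_n(x)}(x)$ and the sequence $8\|K\|_2\lambda_n$. For all large $n$, the numerator of $Q_n(H,f)$ is at least $4\|K\|_2\lambda_n/\sqrt n$. The denominator is at most $4\|K\|_2/\sqrt n$. This proves Theorem 1A.

## 4. A rule that matches the lower bound.

We must show that no density in $\mathcal W_r$ can hide more than a square summable sequence of amplitudes. In this section $p=2/q<1$. The letters $C,c$ denote positive constants. They may depend on $r$, $K$ and the function under study, but not on $n$, the level or the interval.

We use the piecewise polynomial bases of Alpert (1993). For a dyadic interval $I$ of level $j\ge0$, let $V_I$ be the space of polynomials of degree at most $r$ on $I$, extended by zero. Let $W_I$ be the orthogonal complement of $V_I$ in $V_{I_-}\oplus V_{I_+}$. Choose orthonormal bases of both spaces for $I=[0,1)$, and carry them to every $I$ by translation and scaling.

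Let $\Phi_j$ collect the bases of the $V_I$ of level $j$, and $\Psi_j$ those of the $W_I$. Each $\psi\in\Phi_j\cup\Psi_j$ has $\|\psi\|_\infty\le C2^{j/2}$ and $\|\psi\|_1\le2^{-j/2}$. Put
$$\theta_\psi=\int f\psi,\qquad z_j=\sum_{\psi\in\Psi_j}|\theta_\psi|^p .$$

The next lemma is a relative of the square function inequality for $L_1$-bounded martingales (Burkholder, 1966). We prove it directly from the concavity of $t^p$.

**LEMMA 4.** *If $f\in\mathcal W_r$, then $\sum_jz_j^q<\infty$.*

**PROOF.** Since $p<1$, $z_j$ is subadditive in $f$. We may therefore let $f$ be a single $r$-piece on $(a,b)$, with $r$-th derivative $\mu\ge0$ there.

Call $I$ *inner* if the closed concentric interval of length $3|I|$ lies in $(a,b)$. The halves of an inner interval are inner. At each level, at most eight intervals meet $(a,b)$ without being inner. Since $f$ is bounded, they contribute at most $C2^{-jp/2}=C2^{-j/q}$ to $z_j$. The $q$-th powers of these bounds are summable, so only inner intervals remain to be treated.

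*A quantity that decreases under halving.* For $0\le i\le2r$, let $\beta_{I,i}$ be the density on $I$ obtained by rescaling the beta density proportional to $x^i(1-x)^{2r-i}$ on $[0,1)$. These functions form a basis of the polynomials of degree at most $2r$ on $I$, and their sum is $q/|I|$ on $I$. For inner $I$, define
$$\Gamma(I)=|I|\sum_{i=0}^{2r}\Big(\int\beta_{I,i}\,d\mu\Big)^p,\qquad\Delta(I)=\Gamma(I)-\Gamma(I_-)-\Gamma(I_+).$$
We claim that $\Delta(I)\ge0$, and that every basis function $\psi$ of $W_I$ satisfies
$$|\theta_\psi|^p\le C\,\Delta(I)^{1/q}\,\Gamma(I)^{1-1/q}. \tag{8}$$

List the $2q$ beta densities of the two halves as $\beta_\nu$, and put $m_\nu=\int\beta_\nu\,d\mu$. Write $\beta_{I,i}=\sum_\nu w_{i\nu}\beta_\nu$. The weights do not depend on $I$. For $I=[0,1)$, on the left half with $y=2x$, we have $x=y/2$ and $1-x=(1-y)+y/2$. The right half is symmetric. Expanding these expressions shows that:

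- all the weights $w_{i\nu}$ are nonnegative;
- row $i=0$ is positive at all indices of the left half and at one index of the right half;
- row $i=2r$ is positive at all indices of the right half and at one index of the left half.

Integration gives $\sum_\nu w_{i\nu}=1$. Since $\sum_i\beta_{I,i}=\frac12\sum_\nu\beta_\nu$, we also have $\sum_iw_{i\nu}=1/2$. Hence
$$\Delta(I)=|I|\sum_i\Big[\Big(\sum_\nu w_{i\nu}m_\nu\Big)^p-\sum_\nu w_{i\nu}m_\nu^p\Big]\ge0 .$$

Let $M=\max m_\nu$ and $D=\max m_\nu-\min m_\nu$. If $M=0$, then $f$ is a polynomial of degree less than $r$ on $I$, and (8) is trivial. Otherwise, the function $t^p+\frac12p(1-p)M^{p-2}t^2$ is concave on $[0,M]$. So the $i$-th bracket is at least $\frac12p(1-p)M^{p-2}$ times the variance of the $m_\nu$ under the weights of row $i$.

The supports of rows $0$ and $2r$ overlap and together contain all indices. In one of these two rows, therefore, two of the $m_\nu$ differ by at least $D/2$. We conclude that
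$$\Delta(I)\ge c|I|M^{p-2}D^2,\qquad\Gamma(I)\ge\Gamma(I_-)+\Gamma(I_+)\ge\tfrac12|I|M^p .$$
As $1/q=p/2$, the powers of $M$ cancel in the following product:
$$\Delta(I)^{1/q}\Gamma(I)^{1-1/q}\ge c|I|D^p. \tag{9}$$

Let $F$ be the $r$-fold primitive of $\psi$ that vanishes to the left of $I$. Because $\psi$ is orthogonal to polynomials of degree at most $r$, the continuous function $F$ vanishes off $I$ and has integral zero. On each half of $I$ it is a polynomial of degree at most $2r$. By scaling,
$$F=|I|^{q/2}\sum_\nu\gamma_\nu\beta_\nu,\qquad\sum_\nu\gamma_\nu=0,\qquad|\gamma_\nu|\le C.$$
Integration by parts, justified by mollifying $F$, gives $\theta_\psi=(-1)^r\int F\,d\mu$. Thus $|\theta_\psi|\le C|I|^{q/2}D$. Together with (9), this proves (8).

*Summing over the intervals.* For inner $I$, take a rescaled smooth bump that is at least $1_I$ and vanishes off the concentric interval of length $3|I|$. Integrating it against $\mu=f^{(r)}$ by parts gives $\mu(I)\le C|I|^{1-r}$. Hence
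$$\Gamma(I)\le C|I|^{1-rp}=C|I|^{1/q}.$$

Call an inner interval a *root* if it has level 0 or its parent is not inner. There are finitely many roots of level 0 and at most sixteen of each other level. So the sum $\Gamma_0$ of $\Gamma$ over all roots is finite. Telescoping down from the roots yields
$$\sum_{I\text{ inner}}\Delta(I)\le\Gamma_0,\qquad\sum_{I\text{ inner, level }j}\Gamma(I)\le\Gamma_0\quad\text{for each }j.$$
By (8) and Hölder's inequality, the $q$-th power of the inner part of $z_j$ is at most
$$C\,\Gamma_0^{q-1}\sum_{I\text{ inner, level }j}\Delta(I).$$
This is summable in $j$. □

We estimate the coefficients by thresholding (Donoho, Johnstone, Kerkyacharian and Picard, 1996), with thresholds that grow with the level, as in Delyon and Juditsky (1996). Let $\hat\theta_\psi=n^{-1}\sum_{i\le n}\psi(X_i)$ and $\ell=\lfloor\log_2n\rfloor$. For $0\le J\le\ell$, define
$$g_{n,J}=\sum_{\psi\in\Phi_J}\hat\theta_\psi\psi+\sum_{j=J}^{\ell}\sum_{\psi\in\Psi_j}T_j(\hat\theta_\psi)\psi,$$
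where $T_j(y)=\operatorname{sgn}(y)(|y|-t_j)_+$ and $t_j=2^{(j-J)/4}/\sqrt n$. Only finitely many terms are nonzero. Put
$$v_J=\sum_{j\ge J}2^{-(j-J)/4}z_j .$$
By Lemma 4 and Young's convolution inequality, $\sum_Jv_J^q<\infty$ for $f\in\mathcal W_r$.

**LEMMA 5.** *For $f\in\mathcal W_r$ and $0\le J\le\ell$,*
$$\mathbf E\int|g_{n,J}-f|\le\frac C{\sqrt n}\Big(2^{J/2}+2^{-J/2}n^{1/q}v_J\Big).$$

**PROOF.** The density is bounded and has compact support. Its expansion in $\Phi_J,\Psi_J,\Psi_{J+1},\ldots$ therefore converges in $L_2$ and in $L_1$, and at most $C2^j$ basis functions of level $j$ meet the support. At levels $j\le\ell$, the error $\xi=\hat\theta_\psi-\theta_\psi$ satisfies
$$\mathbf E\xi^2\le C/n,\qquad\mathbf E\xi^4\le C(n^{-2}+2^jn^{-3})\le C/n^2 .$$

The terms from $\Phi_J$ thus contribute at most $C2^{J/2}/\sqrt n$ to the expected error. The omitted levels contribute at most $\sum_{j>\ell}2^{-j/2}z_j^{1/p}\le C/\sqrt n$.

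For the remaining terms we use
$$|T_j(\theta+\xi)-\theta|\le\min(|\theta|,2t_j)+(|\xi|-t_j)_+\le|\theta|^p(2t_j)^{1-p}+\xi^4/t_j^3 .$$
To see the first inequality, note that when $|\xi|\le t_j$, the value $T_j(\theta+\xi)$ lies between $0$ and $\theta$ and within $2t_j$ of $\theta$. The general case follows because $T_j$ is 1-Lipschitz. So level $j$ contributes at most
$$2^{-j/2}\Big((2t_j)^{1-p}z_j+\frac{C2^j}{n^2t_j^3}\Big)\le\frac{C\,2^{-(j-J)/4}}{\sqrt n}\Big(2^{-J/2}n^{1/q}z_j+2^{J/2}\Big).$$
Now sum over $j$. □

**PROOF OF THEOREM 2B.** We select $J$ by the minimum distance method of Yatracos (1985), with data splitting as in Devroye and Lugosi (1996). Set $f_1=0$. For $n\ge2$, compute the candidates $g_J=g_{k,J}$, $0\le J\le\log_2k$, from the first $k=\lceil n/2\rceil$ observations.

Let $\mathcal Y$ be the set of functions $\operatorname{sgn}(g_J-g_{J'})$. For $y\in\mathcal Y$, let $\bar y$ be the average of $y$ over the other $n-k$ observations. Let $f_n$ be the first candidate that minimizes $\max_{y\in\mathcal Y}|\int yg_J-\bar y|$. Put $Z=\max_{y\in\mathcal Y}|\bar y-\int yf|$. For every $J$,
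$$\int|f_n-g_J|\le2\max_{y\in\mathcal Y}\Big|\int yg_J-\bar y\Big|\le2\int|g_J-f|+2Z .$$
Hence $\int|f_n-f|\le3\int|g_J-f|+2Z$. Conditioning on the first $k$ observations and adding variances gives $\mathbf EZ\le(1+\log_2n)/\sqrt{n-k}$.

Now fix $f\in\mathcal W_r$. Let $J(n)$ be the least $J\ge0$ with $nv_J^q\le2^{qJ}$. It is nondecreasing in $n$. Since $v_J$ is bounded, $2^{J(n)}=O(n^{1/q})$, so $J(n)$ is among the candidate indices for large $n$. By Lemma 5, after enlarging $C$ to cover small $n$,
$$\sqrt n\,\mathbf E\int|f_n-f|\le C\big(2^{J(n)/2}+\log n\big).$$

The sequence $\log n$ is $r$-summable. If $J(n)=J+1\ge1$, then $v_J>0$ and $n>2^{qJ}/v_J^q$. As $\sum_{n>x}n^{-2}\le2/x$ for $x>0$,
$$\sum_n\frac{2^{qJ(n)}}{n^2}\le2+\sum_{J\ge0}2^{q(J+1)}\cdot\frac{2v_J^q}{2^{qJ}}=2+2^{q+1}\sum_{J\ge0}v_J^q<\infty .$$
Thus $2^{J(n)/2}$ is $r$-summable too. □

It remains to turn this estimate into a bandwidth rule.

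**LEMMA 6.** *Let $K$ be as in Theorem 1. For any density estimates $f_n$ there is a rule $H$ such that, for every bounded density $f$ of compact support,*
$$\mathbf E\int|f_{n,H_n(x)}(x)-f(x)|\,dx\le2\,\mathbf E\int|f_n-f|+\mathrm{opt}_n(f)+\frac1n .$$
*Furthermore, each such $f$ has $\mathrm{opt}_n(f)\ge c/\sqrt n$ for some $c>0$ and all $n$.*

**PROOF.** Put $e_n(x,h)=\mathbf E|f_{n,h}(x)-f(x)|$. This is continuous in $h$, because $f$ is bounded and $h\mapsto K_h$ is continuous in $L_1$. So $e_n(x)=\inf_he_n(x,h)$ may be computed over rational $h$. It is measurable, and $\int e_n\le\mathrm{opt}_n(f)$.

Enumerate the positive rationals. Let $H_n(x)$ be the first one for which $|f_{n,h}(x)-f_n(x)|$ is within $e^{-|x|}/(2n)$ of its infimum over rational $h$. For each rational $h>0$,
$$|f_{n,H_n(x)}(x)-f(x)|\le2|f_n(x)-f(x)|+|f_{n,h}(x)-f(x)|+\frac{e^{-|x|}}{2n}.$$
Take expectations, then the infimum over $h$, and integrate. This proves the first claim.

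For the second claim, let $Y_i=K_h(x-X_i)-f(x)$, with average $\bar Y$, and let the $Y_i'$ be independent copies. Khinchine's inequality for fair signs states that $\mathbf E|\sum\sigma_ia_i|\ge(\frac12\sum a_i^2)^{1/2}$ (Szarek, 1976). By symmetrization and the Cauchy–Schwarz inequality,
$$2\mathbf E|\bar Y|\ge\frac1{n\sqrt2}\,\mathbf E\Big(\sum_{i\le n}(Y_i-Y_i')^2\Big)^{1/2}\ge\frac{\mathbf E|Y_1-Y_1'|}{\sqrt{2n}}\ge\frac{\mathbf E|Y_1-\mathbf EY_1|}{\sqrt{2n}} .$$
Also $\mathbf E|\bar Y|\ge|\mathbf EY_1|$. These bounds give $e_n(x)\ge e_1(x)/(4\sqrt n)$. It now suffices to show that $\int e_1>0$.

Let $A=\{f>0\}$, and suppose that $x\in A$ has $e_1(x)=0$. As $h\to0$ or $h\to\infty$, $K_h(x-X_1)\to0$ in probability, so $\liminf e_1(x,h)\ge f(x)$. The infimum over $h$ is therefore attained, and for some $h$,
$$K_h(x-y)=f(x)\quad\text{for almost every }y\in A. \tag{10}$$
Since $K_h$ is a symmetric density, (10) implies $f(x)\,|A\cup(2x-A)|\le1$.

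Suppose this held for almost every $x\in A$. Then $\int f=1$ would force $f=1/|A|$ almost everywhere on $A$, and $A$ would be symmetric, up to null sets, about almost every one of its points. But a bounded set of positive measure can be symmetric only about its centroid. Hence $\int e_1>0$. □

Apply Lemma 6 to the estimates of Theorem 2B. The resulting rule satisfies
$$Q_n(H,f)\le C\Big(1+\sqrt n\,\mathbf E\int|f_n-f|\Big),\qquad f\in\mathcal W_r .$$
The right-hand side is $r$-summable, and Theorem 1B is proved.

## 5. Extensions to kernels of higher order.

A symmetric kernel has order $2s$ if its moments of orders $1,\ldots,2s-1$ vanish and $S=\int x^{2s}K(x)\,dx\ne0$. Devroye and Lugosi (2000, Section 4) indicate that for such kernels $n^{1/10}$ should be replaced by $n^{1/(8s+2)}$, using densities whose derivative of order $2s$ has the sign of $S$. We confirm this exponent for that class and give the exact series. On monotone and on convex densities, however, raising the order of the kernel leaves the series unchanged.

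**THEOREM 3.** *Let $K$ be a symmetric square-integrable kernel of order $2s\ge4$ that vanishes off $[-1,1]$. Assume that $K$ is not almost everywhere constant on any neighborhood of the origin.*

A. *Theorem 1A holds for every $r<2s$. It also holds for $r=2s$ if, in the definition of $\mathcal C_{2s}$, the condition $f^{(2s)}>0$ is replaced by $Sf^{(2s)}>0$.*

B. *Theorem 1B holds for every $r$.*

**PROOF.** Let $f_0$ be the density on $[0,1]$ proportional to
$$\sum_{i=0}^{2s-1}\frac{x^i}{i!}+\tau Sx^{2s},$$
where $\tau>0$ is small. Its values lie in $(1/2,2)$, its derivatives of order less than $2s$ are positive, and $Sf_0^{(2s)}>0$. For $0<h\le d(x)$, the difference $f_0*K_h(x)-f_0(x)$ is a positive multiple of $\tau S^2h^{2s}$. So (7) holds. Part A follows from Lemmas 2 and 3 as before, with $\eta$ small enough to preserve the strict inequalities on $f_0$ and its first $r$ derivatives.

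In the proof of Theorem 1B, positivity of $K$ was used only after (10). A density in $\mathcal W_r$ has a version that is continuous almost everywhere. At a continuity point $x$ with $f(x)>0$, identity (10) would make $K$ almost everywhere constant near the origin. Thus $e_1(x)>0$ at all such points, and the rest of the proof is unchanged. □

## 6. Remarks on superefficiency.

By (1), the estimate of Theorem 2B with $r=1$ has expected error $o(n^{-1/3})$ at every bounded monotone density of compact support. This includes densities with infinitely many jumps or with a singular derivative. In contrast, the L1 error of the Grenander estimate is of exact order $n^{-1/3}$ at smooth positive densities on $[0,1]$ with strictly negative derivative (Groeneboom, Hooghiemstra and Lopuhaä, 1999). With $r=2$, the expected error is $o(n^{-2/5})$ at every member of $\mathcal F_B$. The minimax lower bounds are not contradicted, because these statements are not uniform in $f$.

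For most $n$ the gain is quantitative. Take the rule of Theorem 1B with $r=2$, and fix $f\in\mathcal F_B$ and $\epsilon>0$. The sum of $1/(n\log n)$ over the sample sizes with $Q_n(H,f)>\epsilon(n/\log n)^{1/10}$ is finite. By Kronecker's lemma, those sample sizes form a set of logarithmic density zero.

Our upper bounds use boundedness and compact support, and they are one-dimensional. We have not determined the exact series for bounded monotone densities made of countably many convex pieces. With compact support, that class lies between $\mathcal C_2$ and $\mathcal W_1$, so 2-summability is sufficient there and 1-summability is necessary.
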